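# Explaining Length Generalization of Linear Recurrent Networks through State Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide recurrent network can fit every sequence up to its training length and still fail on longer ones. Existing proofs that training selects the correct solution, at a training length independent of the width, require symmetric weights and a teacher whose impulse response is the moment sequence of a positive measure. We show that under weight decay this structure is unnecessary. For every teacher computed by a weighted automaton, which includes all finite-dimensional linear systems and all regular languages, there is a finite training length beyond which every minimum-norm interpolant, at any width, is exactly correct at all lengths. The same holds for every KKT point whose spectral norms are not exponentially large in the training length. The mechanism is a recurrent form of neural collapse: prefixes with the same future receive the same hidden state. For stable or marginally stable single-input systems, and for state tracking in any finite automaton, we also analyze gradient descent from a large random initialization. It first memorizes the short sequences and then collapses onto the teacher, on a time scale inversely proportional to the weight decay.

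## 1 Introduction

Recurrent neural networks (RNNs) are trained on short sequences and used on long ones. When the hidden state is large enough to store an entire training sequence, even unlimited data leaves the behavior on longer sequences undetermined. Any length generalization must then come from the training procedure.

Cohen-Karlik et al. (2022) formalized this problem for overparameterized linear RNNs. They proved extrapolation for memoryless teachers under symmetric initialization, and observed it experimentally without these restrictions. Cohen-Karlik et al. (2023) extended the proof to teachers with $A=A^\top$ and $B=C^\top$, for a student of the same form and assuming convergence to zero loss. Their argument rests on positivity, so it excludes complex poles, negative residues, Jordan blocks and delays. It also excludes input-dependent transitions, which linear RNNs use to track the state of an automaton. General teachers have remained open.

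We resolve this problem for the solutions selected by weight decay, using an idea from feedforward classification. Sakamoto & Sato (2025), building on Jacot et al. (2025), explain grokking in three steps. The network fits quickly. Weight decay then balances its layers, which transfers the fit at the output to a collapse of each class in the hidden representation. Finally, this collapse yields generalization. We take the classes to be the Myhill–Nerode classes, that is, sets of prefixes that no continuation distinguishes. Our contributions are the following.

- First, we show that collapse of the hidden states controls the error beyond the training length (Proposition 3.2).
- Second, we prove that for **every** teacher, stationary points of the norm among interpolants are **exactly** collapsed once the training length is logarithmic in their spectral norm (Theorem 3.3). For minimum-norm interpolants, the threshold depends only on the teacher. It cannot depend on the teacher's dimension alone (Proposition 3.4).
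- Finally, we prove that gradient descent with step size $\eta$ and weight decay $\lambda$ collapses within $O(1/(\lambda\eta))$ steps of fitting (Theorem 4.1). For single-input systems of spectral radius at most one, and for state tracking, we also prove that it fits and that the delay has exactly this order (Theorem 4.2).

**Notation.** Let $\Sigma$ be a finite alphabet. A linear RNN of width $d$ is $\theta=((A_x)_{x\in\Sigma},B,C)$ with $A_x\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times p}$ and $C\in\mathbb R^{q\times d}$. For a word $w=x_1\cdots x_\ell$, put
$$A_w=A_{x_\ell}\cdots A_{x_1},\qquad h_\theta(w)=A_wB,\qquad f_\theta(w)=CA_wB .$$
We write $\|\theta\|$ for the Euclidean norm of all parameters and $\|\theta\|_{\rm op}$ for the largest spectral norm of its matrices. An invertible $g$ acts by $g\cdot\theta=(gA_xg^{-1},gB,Cg^{-1})$. An isometry $U$, meaning $U^\top U=I$, acts by $U\cdot\theta=(UA_xU^\top,UB,CU^\top)$. Neither action changes $f_\theta$. The symbol $K$ denotes a constant depending only on the teacher, and $K_0$ an absolute constant. Both may change between statements.

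## 2 Related Work

**Extrapolation in linear RNNs.** The closest results are those of Cohen-Karlik et al. (2022; 2023), compared with ours in Appendix A. Emami et al. (2021) find a bias toward short memory in the kernel regime. Hardt et al. (2018) analyze projected gradient descent on a canonical-form parameterization, under conditions on the teacher's poles. Ahuja & Mansouri (2024) obtain length generalization by limiting capacity or adding intermediate supervision. Kamber & Parhi (2026) show that interpolants can behave arbitrarily beyond the training horizon and study the role of the learning rate. Qian & Pehlevan (2026) find a rank-one minimum-norm solution for a recall task with one output constraint.

**State merging and automata.** Ebrahimi & Memisevic (2025) show empirically that bilinear RNNs, the model used here, learn general state machines. Van Rossem & Saxe (2025) observe that RNNs first memorize a prefix tree and later merge states, and explain this with an effective local model. We prove such a transition for the parameter dynamics of linear RNNs with weight decay.

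**Balancedness and weight decay.** Balanced realizations minimize the norm within a change-of-basis orbit (Kempf & Ness, 1979; Helmke, 1993; Lindsey & Menon, 2025). That theory compares networks computing the same function, whereas we must compare networks that agree only on short words. Slow norm minimization after interpolation was studied by Lyu et al. (2024) and Boursier et al. (2025). Our task is to identify where it ends.

## 3 Length Generalization and State Collapse

The teacher is any nonzero function $f^*=f_{\theta^*}$, where $\theta^*$ has the minimal possible width $n$. By minimality, the columns of the matrices $A^*_uB^*$ span $\mathbb R^n$, and so do the rows of the matrices $C^*A^*_v$. The student has width $d\ge n$ and training loss
$$L(\theta)=\frac12\sum_{|w|\le k}\|f_\theta(w)-f^*(w)\|_F^2 .$$
We call $\theta$ an *interpolant* if $L(\theta)=0$. It *extrapolates* if $f_\theta=f^*$ on all words. There are three main examples.

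- **Linear systems** have $|\Sigma|=1$. Then $f^*$ is the impulse response, and $L$ is the population loss on white inputs of length $k+1$.
- **Regular languages** have $p=q=1$, with $f^*$ the indicator function of the language.
- **State tracking** has $B^*=C^*=I_n$, with $A_x^*$ the zero-one transition matrices of a deterministic automaton. Given an initial state and a word, the target is the final state.

The *imbalance* of a network is
$$\mu(\theta)=\sum_x\big(A_xA_x^\top-A_x^\top A_x\big)+BB^\top-C^\top C ,$$
and $\theta$ is *balanced* if $\mu(\theta)=0$. This does not require symmetric weights. Every teacher has a balanced form $\theta^\circ=g\cdot\theta^*$, unique up to an orthogonal change of basis (Lemma B.2).

**Definition 3.1 (State collapse).** The set of *collapsed* networks is
$$\mathcal M_d=\{U\cdot\theta^\circ:\ U\in\mathbb R^{d\times n},\ U^\top U=I\}.$$

A collapsed network extrapolates. It also satisfies $h_\theta(u)=h_\theta(u')$ exactly when $f^*(uv)=f^*(u'v)$ for all $v$. Thus every Myhill–Nerode class has zero within-class variance.

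### 3.1 Generalization from Collapse

Approximate collapse already controls long words.

**Proposition 3.2 (Length generalization via collapse).** Suppose $\|A^\circ_w\|_2\le\Gamma\gamma^{|w|}$ for all $w$, with $\gamma>0$. If $\|\theta-U\cdot\theta^\circ\|\le\varepsilon\le1$ for an isometry $U$, then for all $w$,
$$\|h_\theta(w)-Uh_{\theta^\circ}(w)\|_F+\|f_\theta(w)-f^*(w)\|_F\le K'\varepsilon(|w|+1)(\gamma+\Gamma\varepsilon)^{|w|},$$
where $K'$ depends only on the teacher, $\Gamma$ and $\gamma$.

For a system of spectral radius below one, the error summed over all lags is therefore $O(\varepsilon)$ as $\varepsilon\to0$. For a finite automaton we may take $\gamma=1$, and the rounded outputs are correct on every word up to length $\Omega(1/\varepsilon)$.

### 3.2 Stationary Interpolants Are Collapsed

Vanishing weight decay leads to the problem
$$\min\ \|\theta\|^2\quad\text{subject to}\quad f_\theta(w)=f^*(w)\ \text{ for all }|w|\le k. \tag{1}$$
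An interpolant $\theta$ is a *KKT point* if it is a linear combination of the gradients of the constraints.

**Theorem 3.3 (Exact collapse at finite training length).** For every teacher there is $K$ with the following property. For all $d\ge n$, $R\ge2$ and $k\ge K\log R$, every KKT point or local minimizer of (1) with $\|\theta\|_{\rm op}\le R$ is collapsed. In particular, for $k\ge K\log(2+\|\theta^\circ\|)$, the set of minimum-norm interpolants is exactly $\mathcal M_d$.

The proof is in Appendix B.3. Consider the subspace of hidden states reached within $i$ steps. Balancedness says that the squared weight leaving this subspace equals the squared weight returning from its complement. A determinant argument finds a depth at which new directions carry little information about the teacher's state. Stationarity then makes the first weight quadratic in this small quantity and the second at least linear, so both vanish.

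Balancedness alone would not suffice, since a non-extrapolating function also has a balanced realization. The dependence on the teacher is necessary as well.

**Proposition 3.4 (No threshold in terms of dimension).** For every $k$ there is a stable one-dimensional linear system for which no minimum-norm interpolant of width $d\ge k+1$ extrapolates.

## 4 Evolution of State Collapse

We now train by gradient descent with weight decay:
$$\theta(\tau+1)=\theta(\tau)-\eta\nabla L_\lambda(\theta(\tau)),\qquad L_\lambda(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2 .$$

### 4.1 From Fitting to Collapse

The set of interpolants is singular, so limits of training as $\lambda\to0$ are not automatically KKT points. The next theorem makes no regularity assumption on this set.

**Theorem 4.1 (Collapse after fitting).** Let $M,R\ge2$, and assume one of the following:

1. the teacher is arbitrary and $k\ge M^K$;
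2. the teacher is a linear system with one input or one output, and $k\ge K\log R$;
3. the task is state tracking and $k\ge(2n|\Sigma|)^{K_0}$.

For every $d\ge n$ and $\varepsilon>0$ there are $\eta_0,\lambda_0,T>0$ such that the following holds for $0<\eta\le\eta_0$ and $0<\lambda\le\lambda_0$. If at some step $\tau_1$
$$L(\theta(\tau_1))\le\lambda,\qquad \|\theta(\tau_1)\|\le M,\qquad \|\theta(\tau_1)\|_{\rm op}\le R,$$
then $\operatorname{dist}(\theta(\tau),\mathcal M_d)\le\varepsilon$ for all $\tau\ge\tau_1+T/(\lambda\eta)$.

In case 3, the training length does not depend on the norm of the memorizing solution at all.

### 4.2 Time Scales from Random Initialization

Following Liu et al. (2023), we use a large initialization. Let $N$ be the number of words of length at most $k$, and set
$$r_0^2=\sum_{|w|\le k}\|f^*(w)\|_F^2,\qquad \alpha=2\cdot10^4\,k^2\sqrt N(1+r_0)^2 .$$
Take the $A_x(0)$ to be independent Haar orthogonal matrices, $B(0)=\alpha B_0$ for a fixed isometry $B_0$, and $C(0)=0$.

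**Theorem 4.2 (Time scales of length generalization).** Let the teacher be either a linear system of spectral radius at most one with one input or one output, or a state-tracking task. There is $k_0$ depending only on the teacher, and polynomial in $n|\Sigma|$ for state tracking, such that the following holds for each $k\ge k_0$ with probability tending to one as $d\to\infty$.

For every $\varepsilon>0$ there are $\eta_0,\lambda_0,c,T>0$ such that, for $0<\eta\le\eta_0$ and $0<\lambda\le\lambda_0$, there is a step $\tau_1=O(\eta^{-1}\log(1/\lambda))$ with these properties:

1. **Fitting.** $L(\theta(\tau))=O(\lambda)$ for all $\tau\ge\tau_1$.
2. **Memorization.** For $\tau_1\le\tau\le\tau_1+c/(\lambda\eta)$, the hidden states of the training words are linearly independent, and $\|f_{\theta(\tau)}(w)\|_F\le1/k$ whenever $|w|=k+1$.
3. **Collapse.** $\operatorname{dist}(\theta(\tau),\mathcal M_d)\le\varepsilon$ for all $\tau\ge\tau_1+T/(\lambda\eta)$.

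Here $O(\cdot)$ displays only the dependence on $\lambda$ and $\eta$.

**Remark 4.3 (Summary of theoretical results).**

- **Linear systems.** Theorem 3.3 gives exact recovery with arbitrary poles, residues and Jordan structure. Theorem 4.2 proves convergence from a random initialization, at a training length that does not grow with the width.
- **Automata.** State-tracking targets have norm $\sqrt n$. During memorization, the network therefore fails just one step beyond its training length. After $\Theta(1/(\lambda\eta))$ steps it is correct up to length $\Omega(1/\varepsilon)$. This is grokking in the sequence length.

## 5 Conclusion

Norm minimization makes an overparameterized linear RNN recover any teacher exactly from a finite training length, independently of its width. The mechanism is the collapse of Myhill–Nerode classes, and it acts on the same time scale as neural collapse.

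The results have limits. The constants $K$, $T$ and $\lambda_0$ come partly from compactness and are not explicit. We train on all short words, and for $|\Sigma|\ge2$ the memorizing network in Theorem 4.2 has width exponential in $k$. Outside the two families in that theorem, the guarantee for gradient descent is conditional on fitting with a bounded norm. Unregularized training from small initialization, and nonlinear recurrences, remain open.

## A Further Comparison with Related Work

In Cohen-Karlik et al. (2023), the conditions $A=A^\top$ and $B=C^\top$ make both impulse responses moment sequences of positive measures on $\mathbb R$. A positive measure with $n$ atoms is determined by its moments up to order $2n$, and extrapolation follows. Within that class, their theorem needs no weight decay and has a threshold depending only on $n$, so ours does not subsume it. Outside that class, finitely many moments no longer determine the student. Theorem 3.3 replaces positivity by stationarity of the norm, and applies to every teacher, including those with noncommuting transitions.

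Jacot et al. (2025) and Sakamoto & Sato (2025) use balancedness between two consecutive linear layers, where the small output dimension bounds the rank. In a recurrent network the same matrices act at every step, and balanced interpolants of large rank exist. We therefore apply balancedness along a whole chain of subspaces and combine it with further first-order conditions.

## B Proof of Main Results

### B.1 Preliminaries

For a subspace $S$ with orthogonal projector $\Pi$, and $\Pi^\perp=I-\Pi$, define
$$\operatorname{in}(S)=\sum_x\|\Pi A_x\Pi^\perp\|_F^2+\|\Pi B\|_F^2,\qquad \operatorname{out}(S)=\sum_x\|\Pi^\perp A_x\Pi\|_F^2+\|C\Pi\|_F^2 .$$
The following identity is standard for quiver representations (King, 1994).

**Lemma B.1.** If $\theta$ is balanced, then $\operatorname{in}(S)=\operatorname{out}(S)$ for every $S$. In particular, $\|B\|_F=\|C\|_F$.

*Proof.* We have $\operatorname{Tr}(\Pi\mu)=\sum_x(\|\Pi A_x\|_F^2-\|A_x\Pi\|_F^2)+\|\Pi B\|_F^2-\|C\Pi\|_F^2$. The terms $\|\Pi A_x\Pi\|_F^2$ cancel, leaving $\operatorname{in}(S)-\operatorname{out}(S)$. ∎

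We next construct maps between teacher and student states, as in classical realization theory (Ho & Kalman, 1966). Scan the columns of $A^*_uB^*$ in order of increasing $|u|$, keeping each one that is independent of those already kept. This gives a basis of $\mathbb R^n$. Let $Q_u\in\mathbb R^{p\times n}$ return the coordinates along the basis vectors taken from $A^*_uB^*$, with zeros for discarded columns. Define $P_v\in\mathbb R^{n\times q}$ in the same way from the rows of $C^*A^*_v$. Let $m$ be the largest word length used. Then
$$\sum_{|u|\le m}A^*_uB^*Q_u=I=\sum_{|v|\le m}P_vC^*A^*_v .$$
By the order of the scan, $Q_{u'}A^*_uB^*=0$ if $|u'|>|u|$, and $C^*A^*_vP_{v'}=0$ if $|v'|>|v|$.

For a student $\theta$, define
$$\iota=\sum_{|u|\le m}A_uBQ_u,\qquad \pi=\sum_{|v|\le m}P_vCA_v,\qquad \tilde\theta=(\iota A_x^*\pi,\ \iota B^*,\ C^*\pi).$$
If $\|\theta\|_{\rm op}\le R$ with $R\ge2$, then $\|\iota\|_2,\|\pi\|_2\le R^K$. For state tracking, $m=0$, $\iota=B$ and $\pi=C$. We assume $k\ge2m+1$ wherever these maps are used.

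Write $\approx$ for equality up to $O(\sqrt{L(\theta)})$, locally uniformly in $\theta$. Substituting the definitions gives
$$\pi A_uB\approx A_u^*B^*\quad(|u|\le k-m),\qquad CA_v\iota\approx C^*A_v^*\quad(|v|\le k-m), \tag{2}$$
$$CA_v\,\iota\,A^*_uB^*\approx f^*(uv)\approx C^*A_v^*\,\pi\,A_uB\qquad(|uv|\le k). \tag{3}$$
In (3), the order of the scan ensures that only outputs on words of length at most $k$ occur. At an interpolant, these relations are exact and $\pi\iota=I$.

The first part of the next lemma is an instance of the Kempf–Ness theorem.

**Lemma B.2.** (a) The orbit $\{g\cdot\theta^*\}$ contains a balanced point, unique up to an orthogonal change of basis.

(b) There are $\delta_0,\kappa>0$ such that $\|\mu(g\cdot\theta^*)\|_F\le\delta_0\|g\cdot\theta^*\|^2$ implies $\|g\|_2,\|g^{-1}\|_2\le\kappa$.

*Proof.* For the network $g\cdot\theta^*$, we have $\iota=g$ and $\pi=g^{-1}$. A bound on $\|g\cdot\theta^*\|$ therefore bounds both $g$ and $g^{-1}$.

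(a) It follows that the norm attains its minimum on the orbit. For symmetric $X$, the function $\phi(s)=\|e^{sX}\cdot\theta\|^2$ satisfies
$$\phi'(s)=2\operatorname{Tr}\big(X\mu(e^{sX}\cdot\theta)\big), \tag{4}$$
so a minimizer is balanced. In an eigenbasis of $X$, $\phi$ is a nonnegative combination of exponentials. If $\theta$ and $e^X\cdot\theta$ are balanced points of the orbit, then $\phi'(0)=\phi'(1)=0$, so $\phi$ is constant on $\mathbb R$. Then $e^{sX}$ is bounded, and $X=0$. Polar decomposition gives uniqueness.

(b) Otherwise there is a sequence in the orbit whose norms diverge and whose normalizations converge to a balanced $\hat\theta$ of norm one. The outputs are constant along the orbit, so $f_{\hat\theta}=0$ by homogeneity.

The spans of $\{A_w^*:|w|\le j\}$ stabilize by $j=n^2-1$. Hence every product of length $n^2$ is a fixed linear combination of shorter products, throughout the orbit. After normalization, this gives $\hat A_w=0$ for $|w|=n^2$.

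The span of all hidden states of $\hat\theta$ has $\operatorname{out}=0$. Lemma B.1 gives $\hat B=0$, and then $\hat C=0$. The spaces $W_j=\sum_{|w|=j}\operatorname{range}\hat A_w$ are invariant and decrease from $\mathbb R^n$ to zero. By Lemma B.1, their orthogonal complements are also invariant. Thus $\hat A_x$ maps $W_j\cap W_{j+1}^\perp$ into $W_{j+1}\cap W_{j+1}^\perp=0$. So $\hat\theta=0$, a contradiction. ∎

### B.2 Generalization from Collapse

*Proof of Proposition 3.2.* Write $A_x=UA_x^\circ U^\top+\Delta_x$ and expand $A_w$, where $|w|=\ell$. The terms with $j$ perturbation factors have total spectral norm at most $\binom\ell j\Gamma^{j+1}\gamma^{\ell-j}\varepsilon^j$. Hence $\|A_w\|_2\le\Gamma(\gamma+\Gamma\varepsilon)^\ell$, and the terms with $j\ge1$ sum to at most $\Gamma^2\varepsilon\ell(\gamma+\Gamma\varepsilon)^\ell/\gamma$. Multiplying by $B$ and $C$, which are within $\varepsilon$ of $UB^\circ$ and $C^\circ U^\top$, proves the bound. ∎

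### B.3 Collapse of Stationary Interpolants

#### B.3.1 First-order conditions

Let $H_j$ be the span of the columns of $A_uB$ for $|u|\le j$, with $H_{-1}=0$. Let $\Pi_j$ be its orthogonal projector, and put
$$D_j=\Pi_j-\Pi_{j-1},\qquad Y_j=H_j\cap\ker\pi .$$
At an interpolant, $Y_j$ consists of the within-class directions, whose teacher state is zero. For $z\in H_j$ and $j\le k-m$, (2) gives
$$CA_vz=C^*A_v^*\pi z\quad(j+|v|\le k),\qquad \pi A_xz=A_x^*\pi z\quad(j+1\le k-m). \tag{5}$$

We use three conditions on an interpolant:

- **(S1)** $\mu(\theta)=0$.
- **(S2)** $\langle\theta,\theta-\tilde\theta\rangle=0$.
- **(S3)** $\operatorname{range}(A_xD_j)\perp Y_{j+1}$ for all $x$ and $0\le j\le k-m-1$.

Call an interpolant $\theta$ *asymptotically stationary* if there are $\theta_\nu\to\theta$ and positive $\lambda_\nu\to0$ with $\|\nabla L_{\lambda_\nu}(\theta_\nu)\|=o(\lambda_\nu)$. This is a sequential optimality condition in the sense of Andreani et al. (2011).

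Call a vector field $V$ *admissible at $\theta$* if, near $\theta$, it is continuous and the derivative of $f(w)$ along $V$ is $O(\sqrt L)$ for every $|w|\le k$.

**Lemma B.3.** (a) If $\theta$ is asymptotically stationary, then $L(\theta_\nu)=o(\lambda_\nu)$, and $\langle\theta,V(\theta)\rangle=0$ for every admissible $V$.

(b) Local minimizers of (1) are asymptotically stationary.

(c) KKT points and asymptotically stationary points satisfy (S1) and (S2).

(d) KKT points and local minimizers satisfy (S3). If $|\Sigma|=p=1$, so do asymptotically stationary points.

*Proof.* (a) The gradient inequality of Łojasiewicz (1963) states that near a zero of a real-analytic function $L$, there are $a\in(0,1)$ and $c>0$ with $|L|^a\le c\|\nabla L\|$. Since $\nabla L(\theta_\nu)=O(\lambda_\nu)$, we get $L(\theta_\nu)=o(\lambda_\nu)$. Admissibility gives $\langle\nabla L,V\rangle=O(L)$. Therefore, at $\theta_\nu$,
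$$\lambda_\nu\langle\theta_\nu,V\rangle=\langle\nabla L_{\lambda_\nu},V\rangle-\langle\nabla L,V\rangle=o(\lambda_\nu).$$

(b) Choose a closed ball around $\theta$ in which $\theta$ has minimal norm among interpolants. Let $\theta_\lambda$ minimize $L_\lambda(\theta')+\lambda\|\theta'-\theta\|^2$ on this ball. Every cluster point $\theta'$ as $\lambda\to0$ interpolates and satisfies $\frac12\|\theta'\|^2+\|\theta'-\theta\|^2\le\frac12\|\theta\|^2$. Hence $\theta_\lambda\to\theta$, and eventually $\nabla L_\lambda(\theta_\lambda)=-2\lambda(\theta_\lambda-\theta)=o(\lambda)$.

(c) KKT points are orthogonal to admissible fields by definition, so it suffices to exhibit suitable fields. Infinitesimal changes of basis preserve $f$, and they give (S1) by (4).

For (S2), the derivative of $f(w)$ along $\tilde\theta$ is
$$CA_w\iota B^*+C^*\pi A_wB+\sum_{w=uxv}CA_v\,\iota A_x^*\pi\,A_uB .$$
The first two terms are $\approx f^*(w)$ by (3). In each remaining term, at least one of $|u|,|v|$ is at most $k-m$. Applying (2) on that side and then (3) shows that this term is also $\approx f^*(w)$. The derivative of $f(w)$ along $\theta$ is $(|w|+2)f_\theta(w)$. Thus $\theta-\tilde\theta$ is admissible.

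(d) Let $\xi\in\operatorname{range}D_j$ and $y\in Y_{j+1}$. Replace $A_x$ by $A_x+sy\xi^\top$ and expand $f(w)$ for $|w|\le k$. Since $\xi\perp H_{j-1}$, a term containing the perturbation vanishes unless its first occurrence is at position $j+1$ or later. In that case, the last occurrence is followed by a word $v$ with $|v|\le k-j-1$, and $CA_vy=0$ by (5). The whole line therefore consists of interpolants. So $y^\top A_x\xi=0$ at KKT points and local minimizers.

Now let $|\Sigma|=p=1$ and $\xi\ne0$. Then $B,AB,\dots,A^jB$ are independent, so $\Pi_{j-1}$ is continuous near $\theta$. Write $y=\sum_{l\le j+1}c_lA^lB$, so that $\sum_l c_l(A^*)^lB^*=0$. Extend $y$ to nearby parameters by the same formula. Then $CA^ty\approx0$ for $t\le k-j-1$. Hence the field with $A$-component $y\xi^\top\Pi_{j-1}^\perp$ and other components zero is admissible, and (a) applies. ∎

#### B.3.2 Proof of Theorem 3.3

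**Proposition B.4.** An interpolant satisfying (S1)–(S3) and $\|\theta\|_{\rm op}\le R$, where $R\ge2$, is collapsed if $k\ge K\log R$.

*Proof.* Let $\delta\in(0,1/n)$ be a small constant depending only on the teacher, to be fixed below.

**Step 1: a depth at which little changes.** Put $G_j=\pi\Pi_j\pi^\top$. These $n\times n$ matrices increase with $j$. For $j\ge m$ we have $\pi\Pi_j\iota=I$, so
$$\|\iota\|_2^{-2}I\preceq G_j\preceq\|\pi\|_2^2I .$$
Thus $\log\det G_j$ increases by $O(\log R)$ in total over $m\le j\le k-m$. This is the potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). If $K$ is large in terms of $\delta$, there is $i$ with $m\le i-1$, $i+2\le k-m$ and $\det G_{i+2}\le(1+\delta)\det G_{i-1}$. By monotonicity, $G_{i+2}\preceq(1+\delta)G_{i-1}$.

Set $g=G_i^{-1/2}$, $\bar\theta=g\cdot\theta^*$ and $a=\|\bar\theta\|$. In Steps 2–4, replace $\pi$ by $g\pi$ and $G_j$ by $gG_jg$. Then (5) holds with $\bar\theta$ in place of $\theta^*$, and
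$$(1-\delta)I\preceq G_{i-1}\preceq G_i=I\preceq G_{i+2}\preceq(1+\delta)I .$$
In particular, $t_j:=\|\pi D_j\|_F^2=\operatorname{Tr}(G_j-G_{j-1})\le n\delta$ for $j\in\{i,i+1\}$.

**Step 2: the outgoing weight is quadratically small.** Let $j\in\{i,i+1\}$. By (S3), the range of $A_xD_j$ lies in $H_{j+1}\cap Y_{j+1}^\perp=\operatorname{range}(\Pi_{j+1}\pi^\top)$. Its image under $\pi$ is prescribed by (5). Hence
$$A_xD_j=\Pi_{j+1}\pi^\top G_{j+1}^{-1}\bar A_x\pi D_j . \tag{6}$$
Put $F=\operatorname{in}(H_i^\perp)=\sum_x\|D_{i+1}A_xD_i\|_F^2$. Lemma B.1 and (6) give
$$\sum_x\|\Pi_iA_x\Pi_i^\perp\|_F^2+\|C\Pi_i^\perp\|_F^2=F\le a^2t_it_{i+1}. \tag{7}$$

**Step 3: the change of basis $g$ is bounded.** The matrix $U=\Pi_i\pi^\top$ is an isometry, and there is an orthogonal decomposition
$$\mathbb R^d=\operatorname{range}U\oplus Y_i\oplus H_i^\perp .$$
By (2) and (5), we have $U^\top B=\bar B$, $C\Pi_i=\bar CU^\top$, and
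$$U^\top A_x\Pi_i=\bar A_xU^\top-\pi D_{i+1}A_x\Pi_i .$$
The last terms have total squared norm at most $t_{i+1}F\le F$. So the weight leaving $Y_i$ is at most $F$ toward $\operatorname{range}U$, at most $F$ toward $H_i^\perp$, and zero toward the output. Lemma B.1 gives $\operatorname{in}(Y_i)\le2F$. Together with (7), this shows that
$$A_xU-U\bar A_x,\qquad U^\top A_x-\bar A_xU^\top,\qquad B-U\bar B,\qquad C-\bar CU^\top \tag{8}$$
have total squared Frobenius norm $O(F)$, with an absolute constant.

Substituting into $U^\top\mu(\theta)U=0$ and using $\sqrt F\le an\delta$ gives
$$\|\mu(\bar\theta)\|_F=O(a\sqrt F+F)=O(n\delta a^2).$$
For small $\delta$, Lemma B.2(b) yields $\|g\|_2,\|g^{-1}\|_2\le\kappa$. By minimality of the teacher, no nonzero vector is annihilated by $C^*$ and all $A_x^*$. There are therefore $a_0,c_0>0$, depending only on the teacher and not on $\delta$, such that $a\le a_0$ and
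$$\sum_x\|\bar A_xz\|^2+\|\bar Cz\|^2\ge c_0\|z\|^2\qquad(z\in\mathbb R^n). \tag{9}$$

**Step 4: the returning weight is at least linear.** By (6) and (5),
$$\Pi_iA_xD_{i+1}=UG_{i+2}^{-1}\bar A_x\pi D_{i+1},\qquad CD_{i+1}=\bar C\pi D_{i+1}.$$
Since $G_{i+2}\preceq2I$, inequalities (9) and (7) give
$$\frac{c_0}4\,t_{i+1}\le F\le a_0^2n\delta\,t_{i+1}.$$
Choose $\delta<c_0/(4na_0^2)$. Then $t_{i+1}=0$ and $F=0$.

**Step 5: the unused block vanishes.** Now $\bar\theta$ is balanced and all matrices in (8) are zero. Thus $\theta=U\cdot\bar\theta+\theta'$, where $\theta'$ consists only of transition matrices acting on $(\operatorname{range}U)^\perp$. The original maps are $\iota=Ug$ and $\pi=g^{-1}U^\top$, so $\tilde\theta=U\cdot\bar\theta$. Condition (S2) becomes $\|\theta'\|^2=0$. By Lemma B.2(a), $\theta\in\mathcal M_d$. ∎

*Proof of Theorem 3.3.* The first claim follows from Lemma B.3 and Proposition B.4. A minimum-norm interpolant exists and has norm at most $\|\theta^\circ\|$, so it is collapsed under the stated bound on $k$. Every collapsed network interpolates and has norm $\|\theta^\circ\|$, which proves the second claim. ∎

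#### B.3.3 Dependence on the teacher

*Proof of Proposition 3.4.* Let $s=1/(3\sqrt{k+1})$, and let the impulse response at lag $j$ be $s^{k+2}2^{-j}$. In any extrapolating network, $A$ has eigenvalue $1/2$, so $\|\theta\|^2\ge1/4$.

On orthonormal vectors $e_0,\dots,e_k$, define $B=se_0$, $Ae_j=se_{j+1}$ for $j<k$, $Ae_k=0$, and $Ce_j=s^{k+1-j}2^{-j}$. Set all other weights to zero. This network interpolates and has squared norm at most $(2k+2)s^2=2/9<1/4$. ∎

### B.4 State Collapse Dynamics

#### B.4.1 Singular limit points

For general teachers, asymptotic stationarity gives only (S1) and (S2). These suffice with a longer training length.

**Proposition B.5.** An interpolant satisfying (S1), (S2) and $\|\theta\|_{\rm op}\le R$, where $R\ge2$, is collapsed if $k\ge R^K$. For state tracking, $k\ge(Rn|\Sigma|)^{K_0}$ suffices.

*Proof.* In this proof, $\lesssim$ hides a power of $R$ whose exponent depends only on the teacher. For state tracking, where $\iota=B$ and $\pi=C$, the hidden factor is a fixed polynomial in $R$, $n$ and $|\Sigma|$.

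Write $E=\theta-\tilde\theta=(E_x,E_B,E_C)$ and $\rho=\|E\|/\sqrt{k-2m}$. For $i\ge m$, we have $\operatorname{range}\iota\subseteq H_i$, so $D_{i+1}A_xD_i=D_{i+1}E_xD_i$. These blocks are orthogonal for different $i$. Hence some $i\in[m,k-m-1]$ satisfies
$$\operatorname{out}(H_i^\perp)=\operatorname{in}(H_i^\perp)\le\rho^2 .$$
Inserting $\Pi_i+\Pi_i^\perp$ and inducting on $|v|$ gives
$$\|CA_v\Pi_i^\perp\|_F\le(|v|+1)R^{|v|}\rho .$$
The matrices $Z_x=\pi A_x-A_x^*\pi$ and $Z=C-C^*\pi$ vanish on $H_i$ by (5). They are fixed linear combinations of the $CA_v$ with $|v|\le m+1$. Thus $\|Z_x\|_F,\|Z\|_F\lesssim\rho$.

Let $P$ be the orthogonal projector onto $\ker\pi$, and put $G=\pi\pi^\top$ and $\pi^+=\pi^\top G^{-1}$. Then $P^\perp=\pi^+\pi$ and $\pi^+=P^\perp\iota$. In particular, $\|\pi^+\|_2,\|G\|_2,\|G^{-1}\|_2\lesssim1$. By Lemma B.1,
$$\operatorname{in}(\ker\pi)=\operatorname{out}(\ker\pi)=\sum_x\|\pi^+Z_xP\|_F^2+\|ZP\|_F^2\lesssim\rho^2 .$$
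The same induction, now on $|u|$, gives $\|PA_uB\|_F\lesssim\rho$ for $|u|\le m$. Therefore $\|\iota-\pi^+\|_F=\|P\iota\|_F\lesssim\rho$, and so
$$\|\iota^\top-G^{-1}\pi\|_F\lesssim\rho,\qquad \|\pi^\top-\iota G\|_F\lesssim\rho . \tag{10}$$

By (2), $\pi E_x\iota=0$, $\pi E_B=0$ and $E_C\iota=0$. Consequently, the expression
$$\langle\tilde\theta,E\rangle=\sum_x\langle A_x^*,\iota^\top E_x\pi^\top\rangle+\langle B^*,\iota^\top E_B\rangle+\langle C^*,E_C\pi^\top\rangle$$
becomes zero when $\iota^\top$ and $\pi^\top$ are replaced by their approximations in (10). Using (S2),
$$\|E\|^2=-\langle\tilde\theta,E\rangle\lesssim\rho\|E\|=\frac{\|E\|^2}{\sqrt{k-2m}} .$$
For $k$ as in the statement, this forces $E=0$. Then $\rho=0$ and $\iota=\pi^+$. Write $\iota=Ug$ with $U$ an isometry and $g$ invertible. We obtain $\pi=g^{-1}U^\top$ and $\theta=U\cdot(g\cdot\theta^*)$. Condition (S1) and Lemma B.2(a) finish the proof. ∎

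**Lemma B.6.** For state tracking, every asymptotically stationary point satisfies $\|\theta\|\le(2n|\Sigma|)^{K_0}$.

*Proof.* Put $\Lambda_x=A_xB-BA_x^*$. For $|v|<k$,
$$CA_v\Lambda_x=f_\theta(xv)-f_\theta(v)A_x^*\approx0 .$$
So the field with $A_x$-component $\Lambda_xB^\top$ and other components zero is admissible. Lemma B.3(a) gives $\langle A_xB,\Lambda_x\rangle=0$. Hence
$$\|A_xB\|_F\le\|BA_x^*\|_F\le\sqrt n\|B\|_2 .$$
From $\operatorname{Tr}(B^\top\mu B)=0$ and $CB=I$,
$$\|B\|_2^4\le\sum_x\|A_xB\|_F^2+\|CB\|_F^2\le n|\Sigma|\,\|B\|_2^2+n .$$
Thus $\|B\|_2^2\le n|\Sigma|+1$. Since $\|C\|_F=\|B\|_F$, this bounds $\tilde\theta=(BA_x^*C,B,C)$ polynomially. Finally, (S2) gives $\|\theta\|\le\|\tilde\theta\|$. ∎

#### B.4.2 Proof of Theorem 4.1

**Descent.** Put $M_1^2=M^2+2$ and assume $\lambda\le1$. Let $\beta\ge1$ bound the gradients and Hessians of $L$ and $L_\lambda$ on the ball of radius $M_1+1$. Take $\eta_0=1/(\beta M^2)\le1/(4\beta)$.

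We have $L_\lambda(\theta(\tau_1))\le\lambda M_1^2/2$. By the descent lemma and induction, each later step decreases $L_\lambda$ by at least $\frac\eta2\|\nabla L_\lambda\|^2$, and the iterates stay in the ball of radius $M_1$. In particular,
$$\sum_{\tau\ge\tau_1}\eta\|\nabla L_\lambda(\theta(\tau))\|^2\le\lambda M_1^2 . \tag{11}$$

**A width-independent spectral bound in case 2.** The map $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ preserves the dynamics when the teacher is also transposed, so we may assume $p=1$. Define
$$e_\tau=(1-\eta\lambda)^{\tau-\tau_1},\qquad \Delta=\theta(\tau)-e_\tau\theta(\tau_1),$$
$$\zeta=\nabla L(\theta(\tau))+\lambda\Delta,\qquad \Phi_\tau=L(\theta(\tau))+\frac\lambda2\|\Delta\|^2 .$$
One step changes $\Delta$ by $-\eta\zeta$ and changes $\theta$ by $-\eta(\zeta+\lambda e_\tau\theta(\tau_1))$.

The three blocks of $\nabla L$ have ranks at most $k$, $1$ and $k+1$. With $s=\sqrt{2k+2}\,R$, it follows that
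$$|\langle\nabla L,\theta(\tau_1)\rangle|\le s\|\nabla L\|\le s(\|\zeta\|+\lambda\|\Delta\|).$$
Smoothness and $\eta\le\eta_0$ give
$$\begin{aligned}
\Phi_{\tau+1}-\Phi_\tau&\le-\frac\eta2\|\zeta\|^2+\eta\lambda e_\tau s(\|\zeta\|+\lambda\|\Delta\|)+\beta\eta^2\lambda^2e_\tau^2M^2\\
&\le\eta\lambda^2e_\tau\Big(\frac{s^2}2+s\|\Delta\|+1\Big).
\end{aligned}$$
We have $\Phi_{\tau_1}\le\lambda$ and $\sum_{\tau\ge\tau_1}\eta\lambda e_\tau=1$. The finite number $b=\sup_\tau\|\Delta\|$ therefore satisfies $b^2\le4+s^2+2sb$. So $b\le3s+2$, and
$$\|\theta(\tau)\|_{\rm op}\le5\sqrt{2k+2}\,R\qquad(\tau\ge\tau_1). \tag{12}$$

**Compactness.** Suppose the conclusion fails for some $\varepsilon$. Then there are trajectories with $\lambda_\nu\to0$ and $T_\nu\to\infty$, and iterates $\theta_\nu''$ at distance more than $\varepsilon$ from $\mathcal M_d$, occurring at least $T_\nu/(\lambda_\nu\eta_\nu)$ steps after fitting. By (11), some iterate $\theta_\nu'$ between fitting and $\theta_\nu''$ satisfies
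$$\|\nabla L_{\lambda_\nu}(\theta'_\nu)\|\le\lambda_\nu M_1/\sqrt{T_\nu}.$$
Pass to a subsequence with $\theta_\nu'\to\theta'$ and $\theta_\nu''\to\theta''$. Both limits interpolate, and $\theta'$ is asymptotically stationary. By Lemma B.3, $\theta'$ is collapsed in each case:

1. Apply Proposition B.5 with $\|\theta'\|_{\rm op}\le M_1\le M^2$.
2. Apply Proposition B.4 with (12). Since $k\ge K\log2$, enlarging $K$ absorbs the additional $\log k$ term.
3. Apply Lemma B.6 and Proposition B.5.

Thus $\|\theta'\|=\|\theta^\circ\|$. Lemma B.3(a) and the monotonicity of $L_\lambda$ give
$$\frac12\|\theta_\nu''\|^2\le\frac{L_{\lambda_\nu}(\theta_\nu')}{\lambda_\nu}\longrightarrow\frac12\|\theta^\circ\|^2 .$$
Minimum-norm interpolants are asymptotically stationary and have norm at most $\|\theta^\circ\|$. After enlarging $K$ if necessary, the same three arguments show that they are collapsed. The minimum norm is therefore $\|\theta^\circ\|$, and $\theta''$ attains it. Hence $\theta''\in\mathcal M_d$, a contradiction. ∎

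#### B.4.3 Proof of Theorem 4.2

**Initialization.** As $d\to\infty$, the Gram matrix of all columns of $A_w(0)B_0$ with $|w|\le k+1$ tends to the identity in probability. To see this, reveal these unit vectors in order of word length. Each new one is $A_xh$ for an earlier column $h$. By induction, $h$ is within $o(1)$ of the orthogonal complement of the boundedly many vectors on which $A_x$ has been revealed. Conditionally on the past, $A_x$ maps that orthogonal component to a uniformly oriented vector in a subspace of bounded codimension. Its inner products with earlier columns therefore tend to zero.

Work on the event that this Gram matrix is within $1/\alpha$ of the identity in spectral norm.

**Fitting.** This part is a standard lazy-training argument (Chizat et al., 2019; Oymak & Soltanolkotabi, 2019). Let $\Psi=[A_wB]_{|w|\le k}$. At initialization, its singular values lie in $[\alpha/2,2\alpha]$.

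Consider the ball of radius $\ell=10r_0/\alpha\le1/(k+2)$ around $\theta(0)$. In this ball, for $|w|\le k+1$, the matrix $A_wB$ moves in spectral norm by at most
$$\alpha\big((1+\ell)^{k+2}-1\big)\le20(k+2)r_0 .$$
Hence $\Psi$ moves by at most $\omega=20(k+2)\sqrt N r_0\le\alpha/4$. Let $\mathcal R=[f_\theta(w)-f^*(w)]_{|w|\le k}$. Since $\nabla_CL=\mathcal R\Psi^\top$,
$$\|\nabla L\|\ge\frac\alpha4\|\mathcal R\|_F=\frac\alpha4\sqrt{2L}. \tag{13}$$

Let $\tau_1$ be the first step with $L\le\lambda$. For small $\lambda$, (13) shows that every earlier iterate in the ball has $\lambda\|\theta\|\le\|\nabla L\|/4$. For small $\eta$, the next step then has length at most $\frac54\eta\|\nabla L\|$ and decreases $L$ by at least $\frac\eta2\|\nabla L\|^2$. By (13),
$$L_{\tau+1}\le\Big(1-\frac{\eta\alpha^2}{16}\Big)L_\tau,\qquad \sqrt{L_\tau}-\sqrt{L_{\tau+1}}\ge\frac{\sqrt2\,\alpha}{16}\,\eta\|\nabla L\|,$$
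where $L_\tau=L(\theta(\tau))$.

The initial loss is $r_0^2/2$. Summing the second inequality gives $\sum\eta\|\nabla L\|\le8r_0/\alpha$, so the path has length at most $\ell$. By induction, the iterates stay in the ball through step $\tau_1$. The first inequality gives $\tau_1=O(\eta^{-1}\log(1/\lambda))$.

Take $M=\|\theta(0)\|+1$ and $R=\alpha+1$. The descent argument in Appendix B.4.2 now proves claim 1.

**Memorization.** Since $C(0)=0$,
$$C(\tau_1)=-\sum_{\tau<\tau_1}\eta(1-\eta\lambda)^{\tau_1-1-\tau}\,\mathcal R(\tau)\Psi(\tau)^\top .$$
By (13), $\sum_{\tau<\tau_1}\eta\|\mathcal R(\tau)\|_F\le32r_0/\alpha^2$. For $|w|=k+1$, the Gram bound and the movement bounds give
$$\|\Psi(\tau)^\top h_{\theta(\tau_1)}(w)\|_2\le\alpha+4\alpha\omega .$$
Thus
$$\|f_{\theta(\tau_1)}(w)\|_F\le\frac{32r_0(1+4\omega)}\alpha\le\frac1{2k}.$$
Also, the smallest singular value of $\Psi(\tau_1)$ is at least $\alpha/4$. By (11) and Cauchy–Schwarz, the parameters move by at most $M_1\sqrt c$ during the next $c/(\lambda\eta)$ steps. A sufficiently small $c$, independent of $\lambda$ and $\eta$, proves claim 2.

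**Collapse.** For state tracking, apply case 3 of Theorem 4.1. For a linear system of spectral radius at most one, $N=k+1$ and $r_0=O(k^n)$. Then $R=\alpha+1$ is polynomial in $k$ and independent of $d$. Hence $k\ge K\log R$ for all $k$ above a threshold depending only on the teacher, and case 2 applies. This proves claim 3. ∎
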